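# A Short Proof of the Parametric Rate for the Mean Estimator in Semiparametric Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that one unknown strictly increasing transformation makes two class distributions normal with equal variances. Lin & Jeon (2003) showed that their estimator of the transformed mean, with fixed truncation points, converges at the parametric rate. We give a simpler proof. The correction terms in the estimator form an integral, of which the normal scores of one class are a Riemann sum. Up to a small error, the estimator is therefore an average of differences of normal scores, each of which is already close to the parameter. The argument needs no central limit theorem, no asymptotic theory for sample quantiles and no condition on the derivative of the transformation.

*Some key words:* Empirical distribution function; Monotone transformation; Normal score; Riemann sum; Semiparametric discriminant analysis.

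## 1. INTRODUCTION

Discriminant analysis after unspecified monotone transformations was developed by Lin & Jeon (2003), and has been taken to high dimensions by Han et al. (2013), Zhao & Wegkamp (2014) and Mai & Zou (2015). Theorem 1 of Lin & Jeon gives the parametric rate for a corrected trimmed mean, under equal transformed variances, fixed truncation points and a bounded derivative of the transformation. The later papers work with other estimators, and the original proof of this theorem is the only one known to us.

That proof compares each part of the estimator with its population counterpart. We combine the parts within the sample instead, after which a single Lipschitz inequality gives the result. The model is set out in §2. The theorem is stated in §3, without the derivative condition, and §4 compares the two arguments. Appendix 1 contains the proof, whose one probabilistic ingredient is the classical inequality of Dvoretzky et al. (1956). Appendix 2 shows that elementary moment bounds can replace even this.

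## 2. THE SEMIPARAMETRIC MODEL

### 2.1. Notation

The estimator treats one predictor at a time, so all observations are real numbers. Let $X_+^i$ $(i=1,\ldots,n_+)$ and $X_-^i$ $(i=1,\ldots,n_-)$ be independent random samples from the positive and negative classes, with distribution functions $F_+$ and $F_-$. If the class labels are random, we condition on them. Limits are taken as $\min(n_+,n_-)\to\infty$, with no restriction on $n_+/n_-$.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bar F_\pm$ for the empirical distribution functions. Put

$$
\tilde F_\pm=\frac{n_\pm}{n_\pm+1}\bar F_\pm,\qquad \hat g_\pm=\Phi^{-1}\circ\tilde F_\pm ,
$$

so that $\hat g_+(x)$ and $\hat g_-(x)$ are the normal scores of $x$ relative to the two samples. Sampling error is measured by

$$
D(x)=|\tilde F_+(x)-F_+(x)|+|\tilde F_-(x)-F_-(x)|,\qquad \delta=\sup_x D(x).
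$$

### 2.2. The model

We assume Case 1 of Lin & Jeon (2003), which is the setting of their theorem. There is a strictly increasing function $g$, on an interval carrying both distributions, such that

$$
g(X_+^i)\sim N(0,1),\qquad g(X_-^i)\sim N(\mu_-,1). \tag{1}
$$

With probability one the pooled sample then has no ties. Moreover $F_+=\Phi(g)$ and $F_-=\Phi(g-\mu_-)$, so that on this interval

$$
\Phi^{-1}\{F_+(x)\}-\Phi^{-1}\{F_-(x)\}=\mu_- . \tag{2}
$$

### 2.3. Relationship with other methods

Identity (2) is contained in equation (7) of Lin & Jeon (2003). It also describes the equal-variance case of the binormal model for receiver operating characteristic curves, which Hsieh & Turnbull (1996) and Davidov & Nov (2012) fit to the empirical curve. Its sample version, $\hat g_+(x)-\hat g_-(x)$, is used pointwise by Zhao & Wegkamp (2014, §2.2.1). The use of this difference is thus not new. Our observation is that the estimator of Lin & Jeon, although derived from the moments of a truncated normal variable, is essentially an average of it.

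## 3. ESTIMATION OF THE TRANSFORMED MEAN

### 3.1. The estimator

Fix real numbers $a<b$, and let

$$
\alpha=\Phi(a),\quad \beta=\Phi(b),\quad l=\inf\{x:\tilde F_+(x)\ge\alpha\},\quad u=\inf\{x:\tilde F_+(x)\ge\beta\}.
$$

The negative observations indexed by $S=\{i:a<\hat g_+(X_-^i)<b\}$ are said to be retained, and $q=|S|/n_-$ is their proportion. The estimator in equation (9) of Lin & Jeon (2003) is

$$
\hat\mu_-=q^{-1}\left[\frac1{n_-}\sum_{i\in S}\hat g_+(X_-^i)+\phi\{\hat g_-(u)\}-\phi\{\hat g_-(l)\}\right]. \tag{3}
$$

It may be given any value when this expression is undefined.

### 3.2. The rate of convergence

The derivative of $\phi\circ\Phi^{-1}$ is $-\Phi^{-1}$, so the two correction terms in (3) form an integral of $-\Phi^{-1}$. The retained observations have consecutive ranks in their own class, so their scores $\hat g_-(X_-^i)$ are values of $\Phi^{-1}$ on an equally spaced grid. For small $\delta$ these two facts lead to

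$$
\hat\mu_-=\frac1{|S|}\sum_{i\in S}\{\hat g_+(X_-^i)-\hat g_-(X_-^i)\}+O(\delta),
$$

and by (2) every term of the average is $\mu_-+O(\delta)$. Appendix 1 supplies the details and proves the following result.

**Theorem 1.** *Assume model (1), and fix any real $a<b$. There are positive constants $C$ and $\delta_0$, depending only on $a$, $b$ and $\mu_-$, such that, whenever the pooled sample has no ties and $\delta\le\delta_0$, expression (3) is well defined and*

$$
|\hat\mu_--\mu_-|\le C\delta . \tag{4}
$$

*Consequently $\hat\mu_-=\mu_-+O_p(n_+^{-1/2}+n_-^{-1/2})$.*

The last assertion is Theorem 1 of Lin & Jeon (2003), where it is also assumed that $g'$ is bounded.

### 3.3. Further considerations

Inequality (4) also gives a tail bound. With $r=n_+^{-1/2}+n_-^{-1/2}$, it follows from (4) and (A5) below that

$$
\operatorname{pr}\{|\hat\mu_--\mu_-|>C(1+t)r\}\le4\exp(-2t^2)
$$

for every $t>0$ such that $(1+t)r\le\delta_0$.

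Lin & Jeon (2003, §3.5) note that the rate also holds when $\tilde F_+$ linearly interpolates the values $(k-0.5)/n_+$ at the ordered positive observations, and is 0 or 1 outside their range. Our proof covers this version too. It lies within $1/(2n_+)$ of $\bar F_+$, so (A5) is unchanged. For large $n_+$ we have $\tilde F_+(l)=\alpha$ and $\tilde F_+(u)=\beta$ exactly, and with probability one the retained observations are the negative observations in $(l,u]$. Appendix 1 then applies with $v=l$. Interpolating $\tilde F_-$ as well changes the correction terms by only $O(n_-^{-1})$ when $\delta$ is small.

## 4. DISCUSSION

The original proof starts from the population moment of a truncated normal variable. It applies the central limit theorem to the trimmed sum and to the retained proportion, both formed with the unknown $g$. Each correction term is then compared with its limit, using the convergence rate of sample quantiles, the bound on $g'$ and the uniform rate for $\tilde F_-$. Finally, the uniform rate for $\tilde F_+$ is used to replace $g$ by $\hat g_+$. This last step changes the set of retained observations, and the count needed to control the change is left implicit there.

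In the present proof, the identity $\phi'(z)=-z\phi(z)$ that underlies the truncated moment is applied to the sample. No statistic is formed with the unknown $g$, so there is only one set of retained observations and no use for a central limit theorem. The quantiles $l$ and $u$ are never compared with population quantiles, because the left-hand side of (2) is constant and it does not matter where it is averaged. Of $q$ we need only a lower bound.

The removal of the condition on $g'$ is a minor by-product. It could also be obtained by noting that (3) depends only on ranks.

## APPENDIX 1

### Proof of Theorem 1

Fix a sample without ties for which $\delta\le\delta_0$, where $\delta_0$ is sufficiently small in terms of $a$, $b$ and $\mu_-$. Every $O(\cdot)$ is a deterministic bound whose constant depends only on these three numbers. Letting $x\to\infty$ in $D(x)$ shows that $1/(n_\pm+1)\le\delta$.

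*Step 1: The difference of scores.* Since $\tilde F_+$ rises to $n_+/(n_++1)\ge1-\delta\ge\beta$ in jumps of size at most $\delta$, the points $l$ and $u$ are positive observations, with $\tilde F_+(l)\in[\alpha,\alpha+\delta]$ and $\tilde F_+(u)\in[\beta,\beta+\delta]$. On $[l,u]$ we therefore have $\alpha-\delta\le F_+\le\beta+2\delta$, and so $a-1\le g\le b+1$.

It follows that $F_+=\Phi(g)$, $F_-=\Phi(g-\mu_-)$ and their approximations $\tilde F_\pm$ all map $[l,u]$ into a fixed compact interval $K\subset(0,1)$, which we take to contain $\alpha$ and $\beta$. On $K$ the function $\Phi^{-1}$ is bounded and Lipschitz. Hence (2) gives

$$
\hat g_+(x)-\hat g_-(x)-\mu_-=O\{D(x)\}=O(\delta)\qquad(l\le x\le u). \tag{A1}
$$

*Step 2: The endpoints.* We have $[l,u)=\{x:\alpha\le\tilde F_+(x)<\beta\}$, whereas retention requires $\alpha<\tilde F_+(x)<\beta$. Let $v$ be the largest negative observation at which $\tilde F_+=\alpha$, or $v=l$ if there is none. Then $\tilde F_+(v)=\tilde F_+(l)$ and, as there are no ties, the retained observations are exactly the negative observations in $(v,u]$.

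Now $\hat g_+(l)=\hat g_+(v)=a+O(\delta)$ and $\hat g_+(u)=b+O(\delta)$. Applying (A1) at these three points, we obtain

$$
\hat g_-(v)-\hat g_-(l)=O(\delta),\qquad
q\ge\tilde F_-(u)-\tilde F_-(v)=\Phi(b-\mu_-)-\Phi(a-\mu_-)+O(\delta). \tag{A2}
$$

In particular $q$ is bounded away from zero, and (3) is well defined.

*Step 3: The Riemann sum.* Divide $[\tilde F_-(v),\tilde F_-(u)]\subset K$ into $|S|$ cells of length $1/(n_-+1)$. Their right endpoints are the numbers $\tilde F_-(X_-^i)$ for $i\in S$. Since $\Phi^{-1}$ is bounded and Lipschitz on $K$, its integral over the cell ending at $\tilde F_-(X_-^i)$ is $\hat g_-(X_-^i)/n_-+O(n_-^{-2})$. As $(\phi\circ\Phi^{-1})'=-\Phi^{-1}$, summation gives

$$
\phi\{\hat g_-(u)\}-\phi\{\hat g_-(v)\}
=-\int_{\tilde F_-(v)}^{\tilde F_-(u)}\Phi^{-1}(t)\,dt
=-\frac1{n_-}\sum_{i\in S}\hat g_-(X_-^i)+O(n_-^{-1}). \tag{A3}
$$

Substitution in (3) yields

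$$
q(\hat\mu_--\mu_-)=\frac1{n_-}\sum_{i\in S}\{\hat g_+(X_-^i)-\hat g_-(X_-^i)-\mu_-\}
+\big[\phi\{\hat g_-(v)\}-\phi\{\hat g_-(l)\}\big]+O(n_-^{-1}). \tag{A4}
$$

The right-hand side is $O(\delta)$ by (A1) and (A2), and division by $q$ proves (4).

For the rate, we use the inequality of Dvoretzky et al. (1956) with the constant of Massart (1990). It states that the empirical distribution function $\bar F$ of $m$ independent observations from $F$ satisfies $\operatorname{pr}(\sup|\bar F-F|>tm^{-1/2})\le2\exp(-2t^2)$ for all $t>0$. Since $|\tilde F_\pm-\bar F_\pm|\le n_\pm^{-1/2}$,

$$
\operatorname{pr}\{\delta>(1+t)(n_+^{-1/2}+n_-^{-1/2})\}\le4\exp(-2t^2). \tag{A5}
$$

Thus $\delta=O_p(n_+^{-1/2}+n_-^{-1/2})$ and $\operatorname{pr}(\delta\le\delta_0)\to1$, so the rate follows from (4). $\square$

## APPENDIX 2

### The rate from moment bounds alone

The proof above is complete. We show here that the rate can also be read from (A4) without the inequality behind (A5).

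First, $\delta\to0$ in probability. For each fixed $k$, Chebyshev's inequality gives convergence of $\tilde F_\pm$ at points where $F_\pm=1/k,\ldots,(k-1)/k$, and monotonicity limits the additional error elsewhere to $1/k$. We may therefore work on the event $\delta\le\delta_0$.

Let $T$ be the number of negative observations at which $\tilde F_+=\alpha$, so that $\tilde F_-(v)-\tilde F_-(l)=T/(n_-+1)$. Since $\phi\circ\Phi^{-1}$ is Lipschitz on $K$ and $q$ is bounded away from zero, (A1) and (A4) give, for a constant $C'$,

$$
|\hat\mu_--\mu_-|\le\frac{C'}{n_-}\left\{\sum_{i=1}^{n_-}D(X_-^i)+T+1\right\}. \tag{A6}
$$

We bound the unconditional expectation of the right-hand side. Given $X_-^i=x$, the variable $(n_\pm+1)\{\tilde F_\pm(x)-F_\pm(x)\}$ is a shifted binomial with variance at most $n_\pm/4$. Its mean is $-F_+(x)$ for the positive class and $1-2F_-(x)$ for the negative class. Its mean square is thus at most $n_\pm+1$, whence

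$$
E\{D(X_-^i)\}\le n_+^{-1/2}+n_-^{-1/2}.
$$

For $T$, let $X^0$ be a further independent observation from the positive class. By symmetry, $(n_++1)\tilde F_+(X^0)$ is uniform on $\{0,\ldots,n_+\}$. The likelihood ratio of the negative to the positive class at $X^0$ is $L=\exp\{\mu_-g(X^0)-\mu_-^2/2\}$, and $E(L^2)=\exp(\mu_-^2)$. The Cauchy–Schwarz inequality gives

$$
E(T/n_-)=E\big\{L\,1_{\tilde F_+(X^0)=\alpha}\big\}\le\exp(\mu_-^2/2)\,(n_++1)^{-1/2}.
$$

The right-hand side of (A6) therefore has expectation $O(n_+^{-1/2}+n_-^{-1/2})$, and Markov's inequality gives the rate. $\square$
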